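\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ceff}{C_{\mathrm{eff}}}
\newcommand{\EVR}{\mathrm{EVR}}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\Sidak}{\v{S}id\'ak}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{The Price of a Low Familywise Error Rate: A Sharp Reverse \Sidak{} Inequality for Normal Tests on Shared Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation among tests that share a dataset lowers the familywise error rate (FWER) and raises the variance of the Type I error count. Dale, Rodu, Currie and Baiocchi observed that the smallest FWER and the largest variance occur together. We ask how much FWER can be saved short of that extreme. Our setting is $C$ two-sided tests of a common level $\alpha$ whose statistics are jointly normal under the global null, with an arbitrary fixed correlation matrix $(\rho_{ij})$.

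We prove a reverse \Sidak{} inequality: $\FWER\ge 1-(1-\alpha)^{C^2/\sum_{i,j}\rho_{ij}^2}$, with equality exactly when the tests form equally large independent groups of duplicates. More generally, for bounded centered log-concave functions, the Gaussian Brascamp--Lieb inequality holds with every correlation replaced by its square.

For $\alpha\le 1/2$ the exponent can also be taken to be $C/(1+8(\EVR-1))$, where $\EVR$ is the variance of the error count divided by its value under independence. This determines the exchange rate between FWER and variance up to a universal constant. An example shows that $8$ cannot be replaced by $1$ at any level. In the same range of levels, the whole lower tail of the error count is sub-Gaussian on the scale of its standard deviation.

Finally, tests whose samples overlap pairwise by a fraction at most $\varrho$ have at least the asymptotic FWER of $\frac12\min\{C,\varrho^{-2}\}$ independent tests. At a fixed level, the order $\varrho^{-2}$ is optimal up to an iterated logarithm.
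\end{abstract}

\section{Introduction}

A registry that serves many investigators produces correlated findings. Two standard measures of error respond to this correlation in opposite ways. The number of false findings becomes more variable, while the chance of any false finding goes down. Someone who allocates the data may hope to obtain much of the second effect with little of the first. Whether this is possible also determines how much a multiplicity correction can gain by exploiting dependence.

Dale, Rodu, Currie and Baiocchi \cite{dale}, continuing \cite{gluttony}, study the count $E$ of Type I errors among $C$ tests on overlapping samples. They show that asymptotically linear statistics are jointly normal in the limit, with correlations bounded by the overlaps, and they measure risk by the Expected Variance Ratio (EVR). They note that FWER reaches its minimum $\alpha$ exactly when EVR reaches its maximum $C$, and they plot the tradeoff for equicorrelated statistics. We bound this tradeoff over all correlation matrices. It is convenient to write $\FWER=1-(1-\alpha)^{\Ceff}$ and call $\Ceff$ the effective number of tests. The inequality of \Sidak{} and Khatri \cite{sidak,khatri} says that $\Ceff\le C$. We need a bound from below.

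Several lines of work bear on this. \textit{Eigenvalue formulas} for the effective number of tests are widely used in genetics \cite{nyholt,liji}, but they are approximations. \textit{Second moment} bounds \cite{chung} involve the variance directly, but let $\PP(E=0)$ decay only like $\EVR/(C\alpha)$. Janson's inequality \cite{janson} gives exponential decay for counts of subsets contained in a random set, a structure that two-sided normal tests lack. \textit{Brascamp--Lieb} inequalities, in the form given by Chen, Dafnis and Paouris \cite{cdp}, yield $\Ceff\ge C/\lambda_{\max}$, where $\lambda_{\max}$ is the top eigenvalue of the correlation matrix. This bound can be as small as order $\sqrt C$ when EVR is bounded. \textit{Small deviation} inequalities of Paouris and Valettas \cite{pv}, as sharpened by Chen \cite{chen}, give $\PP(F\le \EE F-t)\le e^{-t^2/(2\VV F)}$ for a convex function $F$ of a Gaussian vector. The count $E$ is not convex, but one can take for $F$ the total amount by which the statistics overshoot their critical values. This shows that $\Ceff$ is at least a level-dependent multiple of $C^2/\sum\rho_{ij}^2$. The multiple is about $0.28$ at $\alpha=0.05$ and tends to $1/4$ as $\alpha\to0$, and the loss occurs even for independent tests. Lower tail bounds for Gaussian maxima in terms of other parameters appear in \cite{lopes,mourtada}.

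Theorem~\ref{thm:main} shows that $\Ceff\ge C^2/\sum\rho_{ij}^2$, with constant $1$ at every level, and identifies the cases of equality. It is always at least as strong as $\Ceff\ge C/\lambda_{\max}$. The constant matters here, because it is what forces $\Ceff$ to be close to $C$ when EVR is close to $1$. Theorem~\ref{thm:BL} is the functional version, and covers $\chi^2$ tests. Theorem~\ref{thm:variance} replaces squared correlations by the actual variance of $E$, uniformly over $\alpha\le1/2$, and Theorem~\ref{thm:tail} extends this from the event $E=0$ to the whole lower tail. Section~\ref{sec:allocation} draws the consequences for data allocation, and Section~\ref{sec:examples} evaluates the bounds for reused control groups.

Our method views each statistic as the endpoint of a Brownian motion and asks what it costs to steer that motion into the acceptance region. This representation is due to F\"ollmer \cite{follmer} and Bou\'e and Dupuis \cite{boue}. Borell \cite{borell2000} and Lehec \cite{lehec} used it to prove functional inequalities, including Brascamp--Lieb, and Chen \cite{chen} exploited the convexity of the control problem. The step we add is to solve the control problem separately for each test, all driven by the same noise, and to combine the resulting supporting hyperplanes. That centering and log-concavity can improve Gaussian inequalities is known from other settings \cite{fil,nt}. In particular, Milman, Nakamura and Tsuji \cite{mnt} reduce Brascamp--Lieb inequalities for centered log-concave functions to Gaussian inputs, which suggests another route to Theorem~\ref{thm:BL}. Such a reduction discards the shape of the acceptance region, which our proof of Theorem~\ref{thm:variance} needs.

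\section{Squared Correlations Bound the Effective Number of Tests}

Unless stated otherwise, $T_1,\dots,T_C$ are jointly normal with mean $0$, variance $1$ and correlation matrix $\Sigma=(\rho_{ij})$, which may be singular. Every such $\Sigma$ arises from data reuse: let each investigator test the mean of a different variable on the whole dataset. We write $\varphi$ and $\overline\Phi$ for the standard normal density and upper tail, and $\gamma_d$ for the standard Gaussian measure on $\RR^d$. For $\alpha\in(0,1)$ put
\[
2\overline\Phi(c)=\alpha,\qquad R_i=\{|T_i|>c\},\qquad E=\sum_{i=1}^C\mathbf 1_{R_i},\qquad \ell=-\log(1-\alpha).
\]
Sums over $i,j$ include the diagonal.

\begin{definition}
The effective number of tests and the variance ratio are
\[
\Ceff=\frac{-\log\PP(E=0)}{\ell},\qquad \EVR=\frac{\VV(E)}{C\alpha(1-\alpha)}.
\]
A \emph{duplication design} is one with all $\rho_{ij}\in\{0,\pm1\}$. Its tests fall into independent groups with a common rejection event in each group. It is \emph{balanced} if the groups have equal sizes.
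\end{definition}

This is the EVR of \cite{dale} for a fixed allocation. Random allocations are discussed in Section~\ref{sec:allocation}.

\begin{theorem}[Reverse \Sidak{} Inequality]\label{thm:main}
For every $\alpha\in(0,1)$ and every correlation matrix,
\begin{equation}\label{eq:main}
\Ceff\ \ge\ \frac{C^2}{\sum_{i,j}\rho_{ij}^2}=\frac{(\tr\Sigma)^2}{\tr(\Sigma^2)}.
\end{equation}
Equality holds if and only if the design is a balanced duplication design.
\end{theorem}

Appendix~\ref{app:kernel} contains the proof. Since $\tr(\Sigma^2)\le C\lambda_{\max}$, the right side of \eqref{eq:main} is at least $C/\lambda_{\max}$. The inequality depends on only two features of the interval $[-c,c]$: it is convex, and it is centered.

\begin{theorem}\label{thm:BL}
Let $T_1,\dots,T_C$ be jointly normal vectors with $T_i\sim\gamma_{d_i}$. Let $\rho_{ij}$ be the operator norm of $\EE[T_iT_j^\top]$, that is, the largest canonical correlation.
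\begin{enumerate}[label=\alph*)]
\item Let $w_i>0$, and suppose that the matrix $(\sqrt{w_iw_j}\,\rho_{ij}^2)$ has largest eigenvalue at most $1$. Then for all Borel log-concave $f_i:\RR^{d_i}\to[0,1]$ with $\int xf_i(x)\,d\gamma_{d_i}=0$,
\begin{equation}\label{eq:BL}
\EE\prod_i f_i(T_i)^{w_i}\le\prod_i\bigl(\EE f_i(T_i)\bigr)^{w_i}.
\end{equation}
\item If all $d_i=1$, the eigenvalue condition is necessary for \eqref{eq:BL} to hold for all such $f_i$.
\item If $A_i\subset\RR^{d_i}$ are closed convex sets with $\gamma_{d_i}(A_i)=1-\alpha$ and $\int_{A_i}x\,d\gamma_{d_i}=0$, then
\[
\PP(T_i\in A_i\text{ for all }i)\le(1-\alpha)^{C^2/\sum_{i,j}\rho_{ij}^2}.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:BL} contains the proof. For scalar statistics and unrestricted $f_i\ge0$, the exact condition for \eqref{eq:BL} is the same eigenvalue bound with the signed correlations in place of their squares \cite[Theorem 1 and Remark 2]{cdp}.

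\begin{remark}\label{rem:onesided}
The integral $\int_{A_i}x\,d\gamma_{d_i}$ is minus the gradient of the power function at the null. Part c) therefore covers every unbiased test of a normal mean with a convex acceptance region.

It fails for one-sided tests. Let $H,G_1,\dots,G_C$ be independent standard normals and
\begin{equation}\label{eq:equi}
T_i=\sqrt r\,H+\sqrt{1-r}\,G_i,\qquad r=C^{-1/2},
\end{equation}
so that $C^2/\sum\rho_{ij}^2\ge C/2$. With $z=\sqrt{2\log(2C)}$, all $T_i$ are nonpositive when $\sqrt rH\le-z$ and $\max_i G_i\le z$. This event has probability $\exp(-O(\sqrt C\log C))$, far more than $(1-\alpha)^{C/2}$.
\end{remark}

\section{Implications for the Tradeoff Between FWER and Variance}

Let $R(\rho)$ be the covariance of two rejection indicators whose statistics have correlation $\rho$. The function $\mathbf 1\{|x|>c\}$ is even, and its coefficient on the normalized second Hermite polynomial is $\sqrt2\,c\varphi(c)$. By Mehler's formula, $R$ is a power series in $\rho^2$ with nonnegative coefficients and no constant term. Hence
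\begin{equation}\label{eq:R}
2c^2\varphi(c)^2\rho^2\le R(\rho)\le\alpha(1-\alpha)\rho^2,
\qquad
\EVR=1+\frac{\sum_{i\ne j}R(\rho_{ij})}{C\alpha(1-\alpha)}.
\end{equation}
Theorem~\ref{thm:main} and \eqref{eq:R} bound $\Ceff$ in terms of EVR, but with a constant that diverges as $\alpha\to0$. Multiplicity corrections operate at small levels, so we need a bound that is uniform in $\alpha$.

\subsection{Every Reduction in FWER Is Paid For in Variance}

The proof of Theorem~\ref{thm:main} produces a kernel smaller than $\rho^2$.

\begin{proposition}\label{prop:kernel}
For each $\alpha\in(0,1)$ there is a function $\kappa(\rho)=\sum_{k\ge1}b_k\rho^{2k}$, with $b_k\ge0$, $\sum_k b_k=1$ and $b_1<1$, such that for every $C$, every $\Sigma$ and every $w>0$,
\begin{equation}\label{eq:kernel}
\PP(E=0)\le\exp\Bigl(-\ell\Bigl[2Cw-w^2\sum_{i,j}\kappa(\rho_{ij})\Bigr]\Bigr).
\end{equation}
In particular, $\Ceff\ge C^2/\sum_{i,j}\kappa(\rho_{ij})$.
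\end{proposition}

The kernel $\kappa(\rho)$ is the correlation between the costs of steering two $\rho$-correlated Brownian motions into $[-c,c]$. It is at most a universal multiple of the correlation between the two rejection indicators.

\begin{proposition}\label{prop:compare}
Let $0<\alpha\le1/2$ and
\[
K_\alpha=\min\Bigl\{8,\ \frac{\alpha(1-\alpha)}{2c^2\varphi(c)^2}\Bigr\}.
\]
The kernel constructed for Proposition~\ref{prop:kernel} satisfies $\alpha(1-\alpha)\kappa(\rho)\le K_\alpha R(\rho)$ on $[-1,1]$.
\end{proposition}

These propositions are proved in Appendices~\ref{app:kernel} and~\ref{app:compare}. We have $1\le K_\alpha\le8$ and $K_{0.05}\approx1.81$. Applying Proposition~\ref{prop:compare} to the off-diagonal terms, and using $\kappa(1)=1$ on the diagonal, gives
\begin{equation}\label{eq:sumkappa}
\sum_{i,j}\kappa(\rho_{ij})\le C\bigl(1+K_\alpha(\EVR-1)\bigr).
\end{equation}
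Together with Proposition~\ref{prop:kernel}, this proves the following.

\begin{theorem}\label{thm:variance}
For $0<\alpha\le1/2$ and every correlation matrix,
\[
\Ceff\ \ge\ \frac{C}{1+K_\alpha(\EVR-1)}.
\]
\end{theorem}

\begin{remark}
Suppose that a common level $\alpha\le1/2$ is calibrated to achieve $\FWER\le\varepsilon$, with full knowledge of $\Sigma$. With EVR evaluated at that level, Theorem~\ref{thm:variance} gives
\[
\alpha\le\ell\le\bigl(1+K_\alpha(\EVR-1)\bigr)\cdot\frac1C\log\frac1{1-\varepsilon}.
\]
The last factor is essentially the level of the \Sidak{} correction. Thus a design with EVR near $1$ leaves almost nothing for such a calibration to recover.
\end{remark}

\subsection{Duplication Is Optimal up to Constants, But Not Exactly}

A duplication design with $k$ groups of sizes $n_1,\dots,n_k$ has $\Ceff=k$ and $\EVR=\sum_j n_j^2/C\ge C/k$. Taking groups of size $v$, or taking $\lfloor\delta C/2\rfloor$ pairs and otherwise singletons, shows that Theorem~\ref{thm:variance} has the right order for both large and small excess variance.

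\begin{corollary}
Let $0<\alpha\le1/2$.
\begin{enumerate}[label=\alph*)]
\item If $v$ is a positive integer dividing $C$, the least $\Ceff$ among designs with $\EVR\le v$ lies between $C/(K_\alpha v)$ and $C/v$.
\item If $0\le\delta\le1$, the greatest saving $C-\Ceff$ among designs with $\EVR\le1+\delta$ lies between $\lfloor\delta C/2\rfloor$ and $K_\alpha\delta C$.
\end{enumerate}
\end{corollary}

Every duplication design satisfies $\Ceff\ge C/\EVR$, and the equality case of Theorem~\ref{thm:main} suggests that all designs might. They do not.

\begin{proposition}\label{prop:counter}
For every $\alpha\in(0,1)$ and all sufficiently large even $C$, there is a design with $\Ceff<C/\EVR$. Hence $K_\alpha$ cannot be replaced by $1$ at any level.
\end{proposition}

The example, given in Appendix~\ref{app:counter}, separates each of many duplicate pairs slightly along one shared factor. The separation lowers the variance. It barely affects $\Ceff$, because a single event makes the shared factor negligible for all pairs at once.

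\subsection{The Variance Controls the Whole Lower Tail}

Having the exact coefficient $\ell$ in \eqref{eq:kernel} lets us pass from the event $E=0$ to every threshold below the mean.

\begin{theorem}\label{thm:tail}
Let $0<\alpha\le1/2$. For every correlation matrix and every $t>0$,
\[
\PP(E\le C\alpha-t)\le\exp\Bigl(-\frac{\alpha(1-\alpha)}{4K_\alpha\ell}\cdot\frac{t^2}{\VV(E)}\Bigr)\le\exp\Bigl(-\frac{t^2}{89\,\VV(E)}\Bigr).
\]
At $\alpha=0.05$ the constant $89$ may be replaced by $8$.
\end{theorem}

Appendix~\ref{app:tail} contains the proof. Up to the constant, this is the conclusion of \cite{pv,chen}, for a statistic that is neither convex nor continuous.

\begin{remark}
No such bound holds for the upper tail. The design \eqref{eq:equi} has $\EVR\le2$. Given $H\ge c/\sqrt r$, its tests reject independently with probability at least $1/2$. So $\PP(E\ge C/2)\ge\frac12\overline\Phi(c\,C^{1/4})=\exp(-O(\sqrt C))$. For fixed $\alpha<1/2$, a sub-Gaussian bound would be exponentially small in $C$.
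\end{remark}

\section{Overlap and the Effective Number of Tests}\label{sec:allocation}

Suppose that investigator $i$ computes a nondegenerate asymptotically linear statistic on a subset $D_i$ of $N$ iid observations. Let $N\to\infty$ with $C$ fixed, $|D_i|\to\infty$ and $|D_i\cap D_j|/\sqrt{|D_i||D_j|}\to\varrho_{ij}$. By \cite[Theorem 1 and Corollary 1]{dale}, the standardized statistics converge to a normal vector with $|\rho_{ij}|\le\varrho_{ij}$. The boundaries of the rejection events are null sets, so the law of $E$ converges too. In this limit, Theorem~\ref{thm:main} gives a bound that requires no knowledge of the hypotheses being tested.

\begin{corollary}\label{cor:overlap}
For every such allocation, $\Ceff\ge C^2/\sum_{i,j}\varrho_{ij}^2$. If $\varrho_{ij}\le\varrho$ for $i\ne j$, then
\[
\Ceff\ge\frac{C}{1+(C-1)\varrho^2}\ge\frac12\min\{C,\varrho^{-2}\}.
\]
\end{corollary}

The first bound is attained by dividing the data into folds and having equally many investigators run the same test on each fold. The bound $C/\lambda_{\max}$ guarantees only $C/(1+(C-1)\varrho)\le\varrho^{-1}$. Thus the passage from $1/r$ to $1/r^2$ that \cite{dale} found for the variance, where $r$ is the fraction of data per test, also occurs in the exponent of $\PP(E=0)$. The power $2$ cannot be increased.

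\begin{proposition}\label{prop:design}
Fix $\alpha$. For every odd prime $p$ there is an allocation in which $C=p^3$ tests each use a fraction $r=1/p$ of the data, all pairwise overlaps are at most $2r$, and
\[
\tfrac18r^{-2}\le\Ceff=O\bigl(r^{-2}\log\log(1/r)\bigr)\qquad(p\to\infty).
\]
\end{proposition}

Appendix~\ref{app:design} contains the proof.

\begin{remark}
When the subsets are drawn at random, our results apply conditionally on the draw $S$. By Jensen's inequality, Theorem~\ref{thm:variance} also bounds $\EE_S[\Ceff]$ in terms of the averaged ratio $\EVR(S)$ of \cite{dale}. We make no such claim for the effective number computed from the FWER averaged over $S$.
\end{remark}

\section{Worked Examples}\label{sec:examples}

\subsection{A Common Control Group at the Conventional Level}

Section 5.1 of \cite{dale} compares $C=10$ treatments with one control arm of $10000$ units at $\alpha=0.05$. Using all the data gives correlation $1/2$. Egalitarian subsampling, in which each contrast draws $100b$ units per arm at random, gives nominal correlation $b/200$. Table~\ref{tab:control} lists the resulting bounds. Each holds for every correlation matrix with $|\rho_{ij}|\le\rho_0$ off the diagonal, so it still applies if the contrasts use different outcomes. For $b=10$, Theorem~\ref{thm:main} and \Sidak's inequality confine the FWER to $[0.394,0.402]$.

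\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
Design & $\rho_0$ & $\Ceff$ by \cite{cdp} & $\Ceff$ by Theorem~\ref{thm:main} & FWER\\
\hline
All data & 0.5 & 1.81 & 3.07 & 0.146\\
Egalitarian ($b=20$) & 0.1 & 5.26 & 9.17 & 0.375\\
Egalitarian ($b=15$) & 0.075 & 5.97 & 9.51 & 0.386\\
Egalitarian ($b=10$) & 0.05 & 6.89 & 9.77 & 0.394\\
Data splitting & 0 & 10 & 10 & 0.401\\
\hline
\end{tabular}
\caption{Lower bounds for $C=10$ and $\alpha=0.05$, rounded down. The last column uses Theorem~\ref{thm:main}.}
\label{tab:control}
\end{table}

\subsection{A Common Control Group at a Genome-Wide Level}

Now let $C=100$, $|\rho_{ij}|\le1/2$ and $\alpha=5\times10^{-8}$, so that $c\approx5.45$. The eigenvalue bound gives $\Ceff\ge1.98$, and Theorem~\ref{thm:main} gives $\Ceff\ge3.88$. At this level, however, rejections are nearly uncorrelated. Inequality \eqref{eq:Rupper} in the appendix gives $R(1/2)\le2\alpha\overline\Phi(c/\sqrt3)<0.0017\,\alpha(1-\alpha)$. Hence $\EVR\le1.17$, and Theorem~\ref{thm:variance} yields $\Ceff\ge42$.

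\section{Discussion}

For two-sided normal tests at a common level $\alpha\le1/2$, the conflict between FWER and variance noted in \cite{dale} holds across the whole range of designs. Any arrangement of overlaps and hypotheses that divides the effective number of tests by $v$ must have $\EVR\ge1+(v-1)/8$. Having groups of $v$ investigators repeat the same analysis achieves this reduction with $\EVR=v$, so no design improves on repetition by more than a constant factor.

We have not determined the best universal constant in Theorem~\ref{thm:variance}, beyond showing that it lies in $(1,8]$. Theorem~\ref{thm:BL} allows unequal levels and multivariate tests, but our comparison with the variance does not. Finally, the inequalities are exact for normal statistics and apply to other asymptotically linear statistics only in the limit.

\appendix

\section{Proofs of Technical Results}

\subsection{Optimal Drifts and Their Supporting Hyperplanes}

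Let $B$ be a standard Brownian motion in $\RR^n$ on $[0,1]$, with its augmented filtration. Let $\mathcal H_d$ be the Hilbert space of $\RR^d$-valued processes that are progressively measurable for this filtration and have finite norm, where $\langle b,b'\rangle=\EE\int_0^1b_t\cdot b'_t\,dt$. Write $\bar b=\int_0^1b_t\,dt$. If $P$ is a $d\times n$ matrix with $PP^\top=I_d$, then $W=PB$ is a standard Brownian motion for the same filtration.

We use the following entropy bound \cite[Proposition 1]{lehec}: for every $b\in\mathcal H_d$, the law $\mu$ of $W_1+\bar b$ satisfies $\mathrm{KL}(\mu\,\|\,\gamma_d)\le\frac12\|b\|^2$. For Borel $V:\RR^d\to[0,\infty]$, Gibbs' inequality reads $\int V\,d\mu+\mathrm{KL}(\mu\,\|\,\gamma_d)\ge-\log\int e^{-V}d\gamma_d$. Therefore
\begin{equation}\label{eq:BD}
\EE V(W_1+\bar b)+\tfrac12\|b\|^2\ge-\log\int e^{-V}d\gamma_d .
\end{equation}
The next lemma collects standard facts about the minimizer, F\"ollmer's drift, together with its first-order optimality condition.

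\begin{lemma}\label{lem:drift}
Let $f=e^{-V}$ with $V:\RR^d\to[0,\infty]$ convex and Borel, and suppose $L=-\log\int f\,d\gamma_d<\infty$. There is $m\in\mathcal H_d$, given by a nonanticipating functional of $W$ that depends only on $f$, such that:
\begin{enumerate}[label=\alph*)]
\item $W_1+\bar m$ has law $e^Lf\,d\gamma_d$, and $\EE V(W_1+\bar m)+\frac12\|m\|^2=L$;
\item $\EE V(W_1+\bar b)\ge L+\frac12\|m\|^2-\langle b,m\rangle$ for every $b\in\mathcal H_d$;
\item $\EE m_t=e^L\int xf(x)\,d\gamma_d$ for $t<1$, and $m(-W)=-m(W)$ if $f$ is even.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t<1$ let $q(t,x)=\int f(x+\sqrt{1-t}\,y)\,d\gamma_d(y)$, which is smooth and positive. Convolution preserves log-concavity \cite{prekopa}, so $\nabla^2\log q\preceq0$. Direct differentiation shows that $(1-t)^2\nabla^2\log q+(1-t)I$ is a covariance matrix, so $\nabla^2\log q\succeq-I/(1-t)$. Thus $\nabla\log q$ is Lipschitz in $x$, uniformly for $t$ bounded away from $1$. The equation
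\[
dY_t=dW_t+\nabla\log q(t,Y_t)\,dt,\qquad Y_0=0,
\]
therefore has a unique strong solution on $[0,1)$. Put $m_t=\nabla\log q(t,Y_t)$.

Tilt Wiener measure by $e^Lf(\omega_1)$. The density process is $e^Lq(t,\omega_t)$, so by Girsanov's theorem the coordinate process solves the same equation under the tilted measure. By uniqueness in law, $Y$ has this tilted law. In particular, $Y_1=\lim_{t\uparrow1}Y_t$ exists and has law $e^Lf\,d\gamma_d$. Since $\partial_tq+\frac12\Delta q=0$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\log q(t,Y_t)=-L+\int_0^tm_s\cdot dW_s+\frac12\int_0^t|m_s|^2ds .
\end{equation}
For $t<1$ the stochastic integral is a square integrable martingale, so
\[
\tfrac12\EE\int_0^t|m_s|^2ds=L+e^L\,\EE\bigl[q(t,W_t)\log q(t,W_t)\bigr].
\]
As $t\uparrow1$, the $[0,1]$-valued martingale $q(t,W_t)$ converges to $f(W_1)$. By bounded convergence, the right side tends to $L-\EE V(Y_1)$. This proves $m\in\mathcal H_d$ and part a).

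For b), the functional $J(b)=\EE V(W_1+\bar b)$ is convex, and we may assume $J(b)<\infty$. Applying \eqref{eq:BD} to $m+s(b-m)$ with $0<s<1$ gives
\[
L\le(1-s)J(m)+sJ(b)+\tfrac12\|m\|^2+s\langle m,b-m\rangle+\tfrac{s^2}2\|b-m\|^2 .
\]
Subtract $L=J(m)+\frac12\|m\|^2$, divide by $s$ and let $s\downarrow0$. We obtain $J(b)\ge J(m)+\|m\|^2-\langle b,m\rangle$, which is b).

For c), $\EE m_t=e^L\EE\nabla q(t,W_t)=e^L\nabla q(0,0)=e^L\int xf\,d\gamma_d$. If $f$ is even, then $-Y$ solves the equation driven by $-W$, and pathwise uniqueness gives the last claim.
\end{proof}

Any jointly normal vectors $T_i\sim\gamma_{d_i}$ can be realized as $T_i=P_iB_1$ with $P_iP_i^\top=I_{d_i}$. Given functions $f_i=e^{-V_i}$ as in Lemma~\ref{lem:drift}, let $L_i$ be the associated constant and $m^i$ the drift driven by $W^i=P_iB$.

\begin{lemma}\label{lem:master}
For all $w_i>0$,
\[
-\log\EE\prod_if_i(T_i)^{w_i}\ge\sum_iw_i\Bigl(L_i+\tfrac12\|m^i\|^2\Bigr)-\frac12\Bigl\|\sum_iw_iP_i^\top m^i\Bigr\|^2 .
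\]
\end{lemma}

\begin{proof}
We may assume that the expectation is positive. Let $u\in\mathcal H_n$ be the drift of Lemma~\ref{lem:drift} for the convex function $\sum_iw_iV_i(P_ix)$, driven by $B$. By part a), the left side equals
\[
\sum_iw_i\,\EE V_i(W^i_1+P_i\bar u)+\tfrac12\|u\|^2 .
\]
Apply part b) to the $i$th term with $b=P_iu$. With $h=\sum_iw_iP_i^\top m^i$, the display is at least
\[
\sum_iw_i\bigl(L_i+\tfrac12\|m^i\|^2\bigr)-\langle u,h\rangle+\tfrac12\|u\|^2 .
\]
The lemma follows because $\frac12\|u\|^2-\langle u,h\rangle\ge-\frac12\|h\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:BL}}\label{app:BL}

\begin{proof}
If some $\EE f_i(T_i)=0$, both sides of \eqref{eq:BL} vanish, so assume otherwise. We first show that
\begin{equation}\label{eq:cross}
\langle P_i^\top m^i,P_j^\top m^j\rangle\le\rho_{ij}^2\|m^i\|\,\|m^j\| .
\end{equation}
Fix $t<1$. By Lemma~\ref{lem:drift}c), $m^i_t$ is a square integrable functional of $W^i$ with mean zero. The martingale representation theorem gives $m_t^i=\int_0^tM^i_s\,dW^i_s$ for a matrix-valued process $M^i$, and likewise for $j$. Put $\Gamma=P_iP_j^\top$, whose operator norm is $\rho_{ij}$. The It\^o isometry and the Cauchy--Schwarz inequality give
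\[
\EE\bigl[m_t^i\cdot\Gamma m_t^j\bigr]=\EE\int_0^t\tr\bigl((M^i_s)^\top\Gamma M^j_s\Gamma^\top\bigr)ds
\le\rho_{ij}^2\bigl(\EE|m^i_t|^2\,\EE|m^j_t|^2\bigr)^{1/2}.
\]
Integrating over $t$ and using Cauchy--Schwarz again proves \eqref{eq:cross}.

For a), \eqref{eq:cross} and the eigenvalue condition give $\|\sum_iw_iP_i^\top m^i\|^2\le\sum_iw_i\|m^i\|^2$. The right side of Lemma~\ref{lem:master} is then at least $\sum_iw_iL_i$, which is \eqref{eq:BL}.

For b), take $f_i(x)=e^{-\varepsilon s_ix^2/2}$ with $s_i\ge0$, and expand the logarithm of each side of \eqref{eq:BL} as $\varepsilon\downarrow0$. The first-order terms agree. Since $\Cov(T_i^2,T_j^2)=2\rho_{ij}^2$, the second-order terms give $\sum_{i,j}w_iw_js_is_j\rho_{ij}^2\le\sum_iw_is_i^2$. A symmetric matrix with nonnegative entries has a nonnegative top eigenvector, so the eigenvalue condition follows.

For c), take $f_i=\mathbf 1_{A_i}$. Lemma~\ref{lem:drift}a) gives $\frac12\|m^i\|^2=L_i=\ell$. With all $w_i=w$, Lemma~\ref{lem:master} and \eqref{eq:cross} give
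\[
-\log\PP(T_i\in A_i\text{ for all }i)\ge\ell\Bigl[2Cw-w^2\sum_{i,j}\rho_{ij}^2\Bigr].
\]
Choose $w=C/\sum_{i,j}\rho_{ij}^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:kernel} and Theorem \ref{thm:main}}\label{app:kernel}

\begin{proof}
Let $m(\cdot)$ be the drift functional of Lemma~\ref{lem:drift} for $f=\mathbf 1_{[-c,c]}$, so that $\|m\|^2=2\ell$. For scalar Brownian motions $W,W'$ with correlation $\rho$, define
\begin{equation}\label{eq:kappadef}
\kappa(\rho)=\frac{\rho}{2\ell}\int_0^1\EE\bigl[m_t(W)\,m_t(W')\bigr]dt .
\end{equation}
Then $\langle P_i^\top m^i,P_j^\top m^j\rangle=2\ell\kappa(\rho_{ij})$, and Lemma~\ref{lem:master} with all $w_i=w$ is exactly \eqref{eq:kernel}.

The functional $m_t$ is odd, so its Wiener chaos expansion has components $m_t^{(2k-1)}$ of odd degree only. Components of different degrees in $W$ and $W'$ are orthogonal, and a component of degree $j$ has correlation $\rho^j$ with its counterpart. Hence $\kappa(\rho)=\sum_{k\ge1}b_k\rho^{2k}$, where
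\[
b_k=\frac1{2\ell}\int_0^1\EE\bigl[(m_t^{(2k-1)})^2\bigr]dt\ge0,\qquad\sum_kb_k=1 .
\]
If $b_1=1$, then $W_1+\bar m$ would lie in the first chaos and so be normal or constant. Its law is a truncated normal, so $b_1<1$. Taking $w=C/\sum_{i,j}\kappa(\rho_{ij})$ completes the proof of Proposition~\ref{prop:kernel}.

We have $\kappa(\rho)\le\rho^2$, strictly when $0<|\rho|<1$. This proves \eqref{eq:main}, and shows that equality forces a duplication design. If its groups have sizes $n_1,\dots,n_k$, the two sides of \eqref{eq:main} are $k$ and $(\sum_j n_j)^2/\sum_j n_j^2$. These agree exactly when the sizes are equal.
\end{proof}

\subsection{Proof of Proposition \ref{prop:compare}}\label{app:compare}

\begin{proof}
Since $\kappa(\rho)\le\rho^2$, inequality \eqref{eq:R} gives the claim with the constant
\[
\frac{\alpha(1-\alpha)}{2c^2\varphi(c)^2}=\frac{\pi\alpha(1-\alpha)e^{c^2}}{c^2}.
\]
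This constant is less than $8$ when $c\le2$. Indeed, $\alpha\le1/2$ gives $c^2\ge0.45$, so for $c^2\le1$ it is at most $\pi e/(4\cdot0.45)<5$. For $1\le c^2\le4$, the bound $\alpha\le e^{-c^2/2}$ shows that it is at most $\pi e^{c^2/2}/c^2\le\pi e^2/4<6$.

It remains to prove the claim with the constant $8$ when $c\ge2$, in which case $\alpha<0.05$. Both $\kappa$ and $R$ are even, and the case $\rho=1$ is trivial, so let $0\le\rho<1$.

\medskip
\noindent\textit{Step 1: The steering cost.} Let $U=\frac12\int_0^1m_t(W)^2dt$, and define $U'$ from $W'$ in the same way. Almost surely $Y_1\in(-c,c)$, so $q(t,Y_t)\to1$ as $t\uparrow1$. Then \eqref{eq:ito} gives the pathwise identity
\[
\int_0^1m_t\,dW_t=\ell-U .
\]
By the It\^o isometry and \eqref{eq:kappadef},
\begin{equation}\label{eq:covU}
2\ell\kappa(\rho)=\Cov(U,U')\le\EE[UU'] .
\end{equation}
The stochastic exponential of $-\frac14\int m\,dW$ is a supermartingale starting at $1$, with terminal value $\exp(-\frac14(\ell-U)-\frac1{16}U)$. Therefore
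\begin{equation}\label{eq:mgf}
\EE e^{3U/16}\le e^{\ell/4}=(1-\alpha)^{-1/4}.
\end{equation}

\medskip
\noindent\textit{Step 2: Quadrant probabilities.} Let $G,G'$ be standard normal with correlation $\rho$. For $p=\overline\Phi(z)$, put $\Lambda_\rho(p)=\PP(G>z,G'>z)$. Then
\[
\Lambda_\rho'(p)=2\,\PP(G'>z\mid G=z)=2\overline\Phi\Bigl(z\sqrt{\tfrac{1-\rho}{1+\rho}}\Bigr).
\]
This increases with $p$, and $\Lambda_\rho(0)=0$, so $\Lambda_\rho(p)\le p\Lambda'_\rho(p)$. Also $\PP(G'>z\mid G>z)\ge\PP(G'>z\mid G=z)$, so $p\Lambda_\rho'(p)\le2\Lambda_\rho(p)$. Thus $\Lambda_\rho(p)/p$ is nondecreasing and $\Lambda_\rho(p)/p^2$ is nonincreasing. It follows that
\begin{equation}\label{eq:scale}
\Lambda_\rho(sp)\le\max\{s,s^2\}\,\Lambda_\rho(p)\qquad(0\le sp\le1).
\end{equation}
The two quadrants of opposite sign contribute at most $\alpha^2/2$ to the joint rejection probability. So we also obtain the bound used in Section~\ref{sec:examples}:
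\begin{equation}\label{eq:Rupper}
R(\rho)\le2\Lambda_\rho(\alpha/2)\le2\alpha\,\overline\Phi\Bigl(c\sqrt{\tfrac{1-\rho}{1+\rho}}\Bigr).
\end{equation}

\medskip
\noindent\textit{Step 3: Comparison with half-spaces.} Borell's noise stability theorem \cite{borell1985} states that if $X,X'$ are standard Gaussian vectors, jointly normal with $\EE[XX'^\top]=\rho I$ and $\rho\ge0$, then $\PP(X\in A,X'\in A)\le\Lambda_\rho(\PP(X\in A))$ for every Borel set $A$. It extends to $(W,W')$ by approximating an event with events determined by finitely many increments. For $\rho\ge0$ the form $(g,h)\mapsto\EE[g(W)h(W')]$ is positive semidefinite, so it obeys the Cauchy--Schwarz inequality. Put $s(x)=2\PP(U>x)/\alpha$. Using these two facts and \eqref{eq:scale},
\begin{align*}
\EE[UU']&=\int_0^\infty\!\!\int_0^\infty\PP(U>x,U'>y)\,dx\,dy\\
&\le\Bigl(\int_0^\infty\PP(U>x,U'>x)^{1/2}dx\Bigr)^2\le I^2\,\Lambda_\rho(\alpha/2),
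\end{align*}
where $I=\int_0^\infty\max\{\sqrt{s(x)},s(x)\}\,dx$. For $\lambda\ge1$ we have $\max\{\sqrt s,s\}\le\lambda s+1/(4\lambda)$. Taking $\lambda=e^{3x/16}$ and using \eqref{eq:mgf},
\[
I\le\frac{32}{3\alpha}\bigl((1-\alpha)^{-1/4}-1\bigr)+\frac43\le\frac83(1-\alpha)^{-5/4}+\frac43 .
\]
As $\alpha<0.05$, this gives $\sqrt{1-\alpha}\,I\le\frac83(0.95)^{-3/4}+\frac43<4.11$, so $(1-\alpha)I^2<17$. With \eqref{eq:covU} and $\alpha\le\ell$, we conclude that
\begin{equation}\label{eq:kappaLambda}
\alpha(1-\alpha)\kappa(\rho)\le\tfrac{17}2\,\Lambda_\rho(\alpha/2).
\end{equation}

\medskip
\noindent\textit{Step 4: From quadrant probabilities to covariances.} Put $\rho_*=2/c^2\le1/2$ and $Q=2c^2\varphi(c)^2\rho_*^2=8\varphi(c)^2/c^2$. Mills' inequality $\alpha\le2\varphi(c)/c$ gives $\alpha^2\le Q/2$.

If $\rho\ge\rho_*$, then $R(\rho)\ge Q$ by \eqref{eq:R}. Hence $2\Lambda_\rho(\alpha/2)\le R(\rho)+\alpha^2\le\frac32R(\rho)$. Now \eqref{eq:kappaLambda} gives $\alpha(1-\alpha)\kappa(\rho)\le\frac{51}8R(\rho)$, which suffices.

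For $\rho<\rho_*$ we interpolate from $\rho_*$. By Plackett's identity \cite{plackett}, the derivative of a quadrant probability in the correlation is the bivariate normal density at the corner. So
\[
\Lambda_{\rho_*}(\alpha/2)=\frac{\alpha^2}4+\int_0^{\rho_*}\frac{e^{-c^2/(1+u)}}{2\pi\sqrt{1-u^2}}\,du .
\]
The integrand equals $\varphi(c)^2e^{c^2u}\cdot e^{-c^2u^2/(1+u)}(1-u^2)^{-1/2}$. For $u\le1/2$ we have $(1-u^2)^{-1/2}\le e^{u^2}$ and $c^2/(1+u)\ge1$, so the integrand is at most $\varphi(c)^2e^{c^2u}$. Consequently
\[
\Lambda_{\rho_*}(\alpha/2)\le\frac{\varphi(c)^2}{c^2}+\frac{\varphi(c)^2}{c^2}(e^2-1)=\frac{e^2}8Q .
\]
By \eqref{eq:kappaLambda}, $\alpha(1-\alpha)\kappa(\rho_*)\le\frac{17e^2}{16}Q<8Q$. Since $\kappa(\rho)/\rho^2$ is nondecreasing on $(0,1]$,
\[
\alpha(1-\alpha)\kappa(\rho)\le8Q\,\rho^2/\rho_*^2=8\cdot2c^2\varphi(c)^2\rho^2\le8R(\rho).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}\label{app:counter}

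\begin{proof}
Let $C=2k$ and $\eta=k^{-1/2}$. With independent standard normals $H,G_1,\dots,G_k$, take the $2k$ statistics
\[
T_i^\pm=\sqrt{1-\eta^2}\,G_i\pm\eta H .
\]
All constants below depend only on $\alpha$.

If $|H|\le c\eta/2$ and all $|G_i|\le c$, then $|T_i^\pm|\le c\sqrt{1-\eta^2}+c\eta^2/2\le c$. Hence $\PP(E=0)\ge(1-\alpha)^k\,\PP(|H|\le c\eta/2)$, and so $\Ceff\le k+O(\log k)$.

Suppose $3\eta\le2c$. If $1\le H\le2$ and $c-\eta<\sqrt{1-\eta^2}\,G_i\le c$, then $T_i^+$ rejects and $T_i^-$ does not. For large $k$, this event has probability at least a positive constant times $\eta$. The two rejection indicators in a pair therefore have correlation at most $1-a\eta$, for some $a>0$. Statistics from different pairs have correlation $\pm\eta^2$, so by \eqref{eq:R} their indicators have correlation at most $\eta^4$. Thus $\EVR\le2-a\eta+2k\eta^4$. Using $2k/(2-x)\ge k(1+x/2)$ for $x<2$,
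\[
\frac C{\EVR}\ge k+\frac{a\sqrt k}2-1 .
\]
This exceeds $\Ceff$ for large $k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tail}}\label{app:tail}

\begin{proof}
The claim is trivial for $t>C\alpha$. Otherwise put $\theta=\alpha-t/C\in[0,\alpha)$, $\ell_\theta=-\log(1-\theta)$ and $M=(1-\theta)^2C^2/\sum_{i,j}\kappa(\rho_{ij})$. We show that
\begin{equation}\label{eq:tail}
\log\PP(E\le\theta C)\le-M\bigl(\sqrt\ell-\sqrt{\ell_\theta}\bigr)^2 .
\end{equation}
For $\theta=0$ this is Proposition~\ref{prop:kernel}, so let $\theta>0$.

Fix an integer $n\ge1$ and $w>0$. For $J=(j_1,\dots,j_n)\in\{1,\dots,C\}^n$, let $Q_J=\sum_{a,b}\kappa(\rho_{j_aj_b})$. Let $\mathcal A$ be the random set of tests that do not reject. Inequality \eqref{eq:kernel} applies to $T_{j_1},\dots,T_{j_n}$, since singular correlation matrices are allowed. It gives $\PP(J\in\mathcal A^n)\,e^{\ell(2nw-w^2Q_J)}\le1$. Averaging over $J$,
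\begin{equation}\label{eq:avg}
\EE\Bigl[C^{-n}\sum_{J\in\mathcal A^n}e^{\ell(2nw-w^2Q_J)}\Bigr]\le1 .
\end{equation}
On the event $E\le\theta C$ we have $|\mathcal A|\ge(1-\theta)C$. Because $\kappa\ge0$, the mean of $Q_J$ over $\mathcal A^n$ is then
\[
n+\frac{n(n-1)}{|\mathcal A|^2}\sum_{i,j\in\mathcal A}\kappa(\rho_{ij})\le n\Bigl(1+\frac{n-1}M\Bigr).
\]
Choose $w=(1+(n-1)/M)^{-1}$. By Jensen's inequality, the quantity inside the expectation in \eqref{eq:avg} is at least $(1-\theta)^ne^{\ell nw}$ on this event. Hence
\[
\log\PP(E\le\theta C)\le-n(\ell w-\ell_\theta).
\]
Let $n_*=M(\sqrt{\ell/\ell_\theta}-1)>0$ and take $n=\lceil n_*\rceil$. Then $n-1\le n_*$, so $w\ge\sqrt{\ell_\theta/\ell}$. The right side is therefore at most $-n_*(\sqrt{\ell\ell_\theta}-\ell_\theta)$, which proves \eqref{eq:tail}.

Now $\ell-\ell_\theta=\int_\theta^\alpha\frac{dx}{1-x}\ge\frac{\alpha-\theta}{1-\theta}$, so $(1-\theta)(\sqrt\ell-\sqrt{\ell_\theta})\ge t/(2C\sqrt\ell)$. Thus
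\[
\PP(E\le C\alpha-t)\le\exp\Bigl(-\frac{t^2}{4\ell\sum_{i,j}\kappa(\rho_{ij})}\Bigr).
\]
By \eqref{eq:sumkappa} and $K_\alpha\ge1$, the sum is at most $K_\alpha\VV(E)/(\alpha(1-\alpha))$. This is the first inequality of the theorem. Finally, $\ell/(\alpha(1-\alpha))$ increases with $\alpha$, so $4K_\alpha\ell/(\alpha(1-\alpha))\le128\log2<89$ for $\alpha\le1/2$. At $\alpha=0.05$ this quantity is less than $7.9$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:design}}\label{app:design}

\begin{proof}
We use the standard polynomial set system, as in \cite{nw}. Divide the data into $p^2$ equal blocks indexed by $\mathbb F_p^2$. For each of the $p^3$ polynomials $g$ of degree at most $2$ over $\mathbb F_p$, one investigator tests the mean of a common variable on the $p$ blocks $(x,g(x))$. Two distinct polynomials agree at no more than two points, so all overlaps are at most $2/p$. Corollary~\ref{cor:overlap} gives $\Ceff\ge p^2/8$.

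The limiting statistics are $T_g=p^{-1/2}\sum_xG_{x,g(x)}$, where $G\sim\gamma_{p^2}$. Let $A\subset\RR^{p^2}$ be the set on which all $|T_g|\le c$. Put $z=\sqrt{2\log(2p^3)}$, which exceeds $c$ for large $p$. Since $\PP(|T_g|>z)\le e^{-z^2/2}$, the union bound gives $\gamma_{p^2}((z/c)A)\ge1/2$. A change of variables shows that $\gamma_d(sA')\ge s^d\gamma_d(A')$ for every Borel set $A'$ and $0<s\le1$. Hence $\gamma_{p^2}(A)\ge\frac12(c/z)^{p^2}$, and
\[
\Ceff\le\frac{p^2\log(z/c)+\log2}{\ell}=O(p^2\log\log p).\qedhere
\]
\end{proof}

\end{document}
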